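# A Conical Projection Algorithm for Linear Programming with Õ(nm^(ω−1)) Expected Operations per Digit

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzaga showed that conical projection algorithms converge at the rate $\exp(-\alpha/n)$ per projection on linear programs with $n$ variables and a compact optimal set. We give a randomized algorithm that starts from the same data, an interior point and a lower bound, and converges at a rate independent of the dimension. Its costs never increase, and no compactness is required. With $m$ independent equations, an iteration takes an expected $\tilde O(nm^{\omega-1})$ operations of exact real arithmetic, where $\omega$ is an exponent of matrix multiplication. This falls to $\tilde O(nm+m^\omega)$ when the matrix has $O(n)$ nonzeros. For $n=m^p$, the resulting bounds improve on the best previous ones by a polynomial factor when $1<p<3.5-\omega$. In the sparse case they do so when $1<p<1.5$.

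**Keywords:** conical projection methods, linear programming, Lewis weights, matrix games, randomized algorithms

## 1. Introduction

Gonzaga [9] organized Karmarkar's method [11] in two levels. A master algorithm computes a projection matrix, and an internal algorithm then takes inexpensive steps with it. His main result, Theorem 6.2.3 of [9], is the estimate

$$c'x^k-v\le K\exp(-\alpha k/n). \tag{1}$$

Here $v$ is the optimal value, $\alpha$ is an absolute constant, and $K$ depends on the problem and the starting data. The feasible set must be compact, although a compact optimal set suffices for the variants with non-increasing costs. Thus a digit of accuracy takes $O(n)$ projections. With $m$ equations, each can be formed, in factored form, in $\tilde O(nm^{\omega-1})$ operations.

Renegar [14] reduced the number of iterations per digit to $O(\sqrt n)$, and Lee and Sidford [13] to $\tilde O(\sqrt m)$. Cohen, Lee and Song [7] brought the total work close to $n^\omega$. The table lists the best operation counts known to us, omitting logarithmic factors in the dimension, the data and the accuracy.

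| Reference | Operations |
|---|---|
| Lee and Sidford [12] | $\sqrt m\,(\mathrm{nnz}(A)+m^2)$ |
| van den Brand et al. [2] | $nm+m^{2.5}$ |
| Jiang, Kyng and Zöcklein [10] | $n^{\omega+o(1)}$ |
| This paper | $T=\min\{nm^{\omega-1},\ m(n+\mathrm{nnz}(A))+m^\omega\}$ |

We replace (1) by

$$c'x^k-v\le Rw\,2^{-k/12}, \tag{2}$$

where each iteration takes an expected $\tilde O(T)$ real arithmetic operations. The number $w$ is the difference between the initial cost and the given lower bound, and $R$ is the size of a smallest optimal solution relative to the initial point. Up to logarithmic factors, a digit of accuracy now costs as much as one iteration of [9]. Compactness is not needed. When it holds, (2) implies an estimate of the form (1) with constant $3K$.

To compare with the table, let $n=m^p$ and recall that $\omega<2.372$ is attainable [1]. For dense matrices our bound is polynomially smaller than all three earlier ones when $1<p<3.5-\omega$. For matrices with $O(n)$ nonzeros the same is true when $1<p<1.5$. For example, a sparse problem with $n=m^{4/3}$ costs $m^\omega$ instead of $m^{2.5}$. We claim no polynomial improvement outside these ranges.

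The closest work is [10]. It reduces the duality gap by a constant factor using one matrix inversion and $\tilde O(n^2)$ further operations, which are spent on a randomized coordinate method in an $\ell_1$ ball. We adopt that general plan. Our task is to replace its $n\times n$ matrix by an $n\times\tilde O(m)$ matrix, while retaining exact feasibility and a centrality condition that can be restored after a long step.

Several tools are borrowed. Lewis weights entered interior point methods in [13] and appear with a uniform regularization in [2]. We compute them by the iteration of Cohen and Peng [8], and sample columns as in spectral sparsification [15]. The internal algorithm combines the entry sampling of Carmon, Jin, Sidford and Tian [3] with the multiplicative update of Clarkson, Hazan and Woodruff [5]. The master loop is related in spirit to the reweighting in [4] and the averaging in [6]. What we add is a centrality condition that can be restored by averaging logarithmically many points, and a sampled game whose coarse solutions can be made exactly feasible.

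Section 2 states the problem and defines centrality. Section 3 presents the algorithm. Section 4 constructs the matrix used by the internal algorithm, which is developed in section 5. Section 6 proves convergence.

## 2. The Linear Programming Problem

We use the format of [9], with a prime for transposition and $e$ for a vector of ones:

$$\text{minimize } c'x\quad\text{subject to}\quad Ax=0,\quad a'x=1,\quad x\ge0. \tag{P}$$

The matrix $A$ is $m\times n$, with $n>m>0$, and has full row rank. We are given a feasible point $x^0>0$ and a lower bound $v^0$ for the optimal value $v$, with $w:=c'x^0-v^0>0$. Define

$$R=\max\Big\{1,\ \min_{x^*\text{ optimal}}\ \max_j\ x_j^*/x_j^0\Big\}.$$

The algorithm does not know $R$. After a diagonal scaling we may assume $x^0=e$.

We count arithmetic operations, comparisons and square roots on exact real numbers, together with draws of uniform random numbers. Fix $\omega\ge2$ such that two matrices of order $m$ can be multiplied in $O(m^\omega)$ operations, and let $T$ be as in the table. The notation $\tilde O$ hides only a fixed power of $\log n$.

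Suppose that a $d\times N$ matrix $B$ of full row rank is obtained from $A$ by adding at most two rows and two columns. Each of the following takes $\tilde O(T)$ operations:

- forming and inverting $B\,\mathrm{diag}(y)B'$ for $y>0$;
- multiplying $B'$ by a matrix with $\tilde O(d)$ columns;
- testing a symmetric matrix of order $d$ for positive definiteness, by block elimination.

### Pairs and scales

Consider a problem in standard form,

$$\text{minimize }\bar c'x\quad\text{subject to}\quad Bx=b,\quad x\ge0,$$

where $B$ has rank $d$ and columns $B_1,\dots,B_N\in\mathbb R^d$. A *pair* $(x,s)$ satisfies $Bx=b$ and $s-\bar c\in\mathrm{Range}(B')$. It is *interior* if $x,s>0$, and its *gap* is $x's$. Any two pairs satisfy $(\tilde x-x)'(\tilde s-s)=0$, that is,

$$\tilde x'\tilde s=\tilde x's+x'\tilde s-x's. \tag{3}$$

In particular, the gap is an affine function on the set of pairs.

**2.1 Definition:** For $x,\sigma>0$, let $M(x,\sigma)=\sum_j(x_j/\sigma_j)B_jB_j'$. We call $\sigma$ a *scale* for $x$ if, for every $j$,

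$$x_j\sigma_j\ge d/N,\qquad B_j'M(x,\sigma)^{-1}B_j\le\sigma_j^2 .$$

The products $x_j\sigma_j$ play the role of regularized $\ell_1$ Lewis weights.

**2.2 Lemma:**

(a) If $\sigma$ is a scale for $x$ and $t>0$, then $\sigma/t$ is a scale for $tx$.

(b) If $\sigma^{(t)}$ is a scale for $x^{(t)}$, for $t=1,\dots,J$, then the componentwise minimum $\min_t\sigma^{(t)}$ is a scale for $\sum_tx^{(t)}$.

(c) For $B$ obtained from $A$ as above and any $x>0$, a scale with $x'\sigma\le6d$ can be computed in $\tilde O(T)$ operations.

*Proof:* Part (a) follows from $M(tx,\sigma/t)=t^2M(x,\sigma)$.

In (b), the new matrix $M$ dominates every $M(x^{(t)},\sigma^{(t)})$. For each $j$, both conditions then follow from those for an index $t$ attaining the minimum.

For (c), define

$$\Phi(\sigma)_j=\max\Big\{\frac{d}{Nx_j},\ \big(B_j'M(x,\sigma)^{-1}B_j\big)^{1/2}\Big\}.$$

This map is monotone, and $\Phi(t\sigma)\le\sqrt t\,\Phi(\sigma)$ for $t\ge1$. Hence, if $\Phi(\sigma)\le\sigma\le t\,\Phi(\sigma)$, the same inequalities hold after $\sigma$ is replaced by $\Phi(\sigma)$ and $t$ by $\sqrt t$. They hold for $\sigma_j=1/x_j$ with $t=N$, because then $M(x,\sigma)\succeq x_j^2B_jB_j'$.

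After $O(\log\log N)$ iterations we therefore have a scale with $\sigma\le2\Phi(\sigma)$. For each $j$, either $x_j\sigma_j\le2d/N$ or

$$x_j\sigma_j\le4\,(x_j/\sigma_j)\,B_j'M(x,\sigma)^{-1}B_j .$$

The right-hand sides of the last inequality sum to $4d$, so $x'\sigma\le6d$. ∎

From now on $d=m+2$ and $N=n+2$. Let $\lambda$ be the smallest positive integer with $2^\lambda\ge10^7N\lambda^5$, so that $\lambda=O(\log n)$. We fix

$$\Gamma=1920\lambda^3,\qquad\theta=\frac1{24\lambda},\qquad\kappa=40\lambda,\qquad G=3\Gamma d,\qquad D=16\lambda G. \tag{4}$$

**2.3 Definition:** A triple $(x,s,\sigma)$ is *centered* if $(x,s)$ is an interior pair, $\sigma$ is a scale for $x$, and

$$s\ge\mu\sigma,\qquad\text{where }\mu=\frac{x's}{\Gamma d}.$$

A centered triple satisfies $x'\sigma\le\Gamma d$.

### Problem manipulation

We obtain a first centered triple by a variant of the usual big-M construction. Given $\Omega\ge36N^2$, set

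$$B^0=\begin{pmatrix}A&0\\a'&-1\end{pmatrix},\qquad y=(\Omega e,\ \Omega-1).$$

Let $\sigma^0$ be the scale for $y$, with respect to $B^0$, supplied by lemma 2.2(c). The number $\varphi=y'\sigma^0$ lies between $m+1$ and $6(m+1)$. Problem (PΩ) is the standard-form problem with data

$$B=\begin{pmatrix}B^0&0\\ \sigma^{0\prime}&1\end{pmatrix},\qquad b=(0,\ 1,\ 2\varphi),\qquad\bar c=(c-v^0a,\ 0,\ 0).$$

If $x$ is feasible for (PΩ), its *conical projection*

$$C(x)=\frac{(x_1,\dots,x_n)}{1+x_{n+1}}$$

is feasible for (P).

**2.4 Lemma:**

(a) A centered triple for (PΩ) with gap at most $w\Omega^2$ can be computed in $\tilde O(T)$ operations.

(b) If $\Omega\ge R$, every interior pair for (PΩ) satisfies $c'C(x)-v\le x's$.

*Proof:* (a) Let $x=(y,\varphi)$, which is feasible, and let $\bar\sigma=(\sigma^0,1)$. We first show that $5\bar\sigma$ is a scale for $x$.

Given $(\pi,t)\in\mathbb R^{m+1}\times\mathbb R$, put $\chi_j=B_j^{0\prime}\pi/\sigma_j^0$, and write $\|\chi\|_*^2=\sum_jy_j\sigma_j^0\chi_j^2$. The quadratic form $M(x,\bar\sigma)$ takes the value

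$$Q=\|\chi+te\|_*^2+\varphi t^2$$

at $(\pi,t)$. Since $\sigma^0$ is a scale, $|\chi_j|\le\|\chi\|_*$. As $\varphi\ge1$,

$$|\chi_j+t|\le\|\chi+te\|_*+2\sqrt\varphi\,|t|\le\sqrt{5Q},\qquad|t|\le\sqrt Q.$$

Thus $B_j'M(x,\bar\sigma)^{-1}B_j\le5\bar\sigma_j^2$ for all $j$. This is the second condition of 2.1 for $5\bar\sigma$. The first holds because $5(m+1)/(n+1)\ge d/N$ and $\varphi\ge1$.

Next let $c_p$ be the projection of $(c-v^0a,0)$ onto $\mathrm{Null}(B^0)$. By duality, $c=A'\pi+va+s^*$ for some $\pi$ and some $s^*\ge0$. So $c_p$ is also the projection of $(s^*,v-v^0)$, a nonnegative vector whose entries sum to $w$. It follows that $\|c_p\|\le w$.

Set $\nu=2wN\Omega$ and $s=(c_p,0)+\nu\bar\sigma$. Then $(x,s)$ is a pair. Since $\sigma_j^0\ge1/(N\Omega)$,

$$\tfrac12\nu\bar\sigma\le s\le\tfrac32\nu\bar\sigma,\qquad x's\le3\nu\varphi\le18\nu d\le w\Omega^2.$$

Finally $5\mu\le90\nu/\Gamma\le\nu/2$, so $(x,s,5\bar\sigma)$ is centered.

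(b) Some optimal solution of (P) is at most $\Omega e$. It extends to a feasible point $x^*$ of (PΩ) with $x^*_{n+1}=0$ and $\bar c'x^*=v-v^0$. Since $c'C(x)\ge v^0$,

$$c'C(x)-v^0\le\bar c'x=\bar c'x^*+s'(x-x^*)\le v-v^0+x's.\qquad∎$$

## 3. The algorithm

### The internal problem

The internal algorithm receives a centered triple with gap $g$ and a nonempty index set $U$. It must return an interior pair $(\tilde x,\tilde s)$ such that

$$\tilde x'\tilde s\le\frac g2,\qquad \tilde x_j\tilde s_j\ge\frac{g}{64\lambda|U|}\ \text{ for at least nine tenths of the indices }j\in U. \tag{5}$$

Nothing beyond positivity is required of the remaining products. Sections 4 and 5 show how to meet this specification.

### The master algorithm

The master algorithm calls the internal algorithm until every index has been well centered in at least one of the returned pairs. It then averages those pairs.

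**3.1 Algorithm** (master iteration): Given a centered triple $(x,s,\sigma)$ with gap $g$.

1. Construct the matrix $H$ of section 4. Set $U:=\{1,\dots,N\}$ and $J:=0$.
2. While $U\ne\emptyset$:
   - Set $J:=J+1$ and obtain an interior pair $(x^{(J)},s^{(J)})$ satisfying (5).
   - Compute a scale $\sigma^{(J)}$ for $x^{(J)}$ by lemma 2.2(c).
   - Remove from $U$ every $j$ with $s_j^{(J)}\ge g\,\sigma_j^{(J)}/(3840\lambda d)$.
3. Return
$$x^+=\frac1J\sum_tx^{(t)},\qquad s^+=\frac1J\sum_ts^{(t)},\qquad\sigma^+=J\min_t\sigma^{(t)}.$$

Every call in step 2 uses the same input triple and the same $H$.

Since $R$ is unknown, the complete algorithm works in stages with increasing values of $\Omega$.

**3.2 Algorithm:** Let $\Omega$ be the smallest power of two that is at least $36N^2$. Repeat the following stage.

1. Form (PΩ) and the triple of lemma 2.4(a).
2. Perform $3\log_2\Omega$ master iterations, recording $C(x^+)$ after each.
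3. Set $\Omega:=\Omega^2$.

We regard the first stage, which has $O(\log n)$ iterations, as the initialization. The later master iterations are numbered $k=1,2,\dots$. We let $x^k$ be a point of least cost among $x^0$ and the conical projections recorded through iteration $k$.

## 4. Construction of the matrix for the internal problem

Fix a centered triple, with $g=x's$ and $\mu=g/(\Gamma d)$. Write

$$M=M(x,\sigma),\qquad\tau_j=x_j\sigma_j,\qquad u_j=M^{-1/2}B_j/\sigma_j.$$

The definitions give

$$\|u_j\|\le1,\qquad\sum_j\tau_ju_ju_j'=I,\qquad\tau_j\ge d/N,\qquad\sum_j\tau_j\le\Gamma d. \tag{6}$$

The matrix $M^{-1/2}$ is only a notational device. It cancels from every quantity that the algorithm computes.

Include each index $j$ in a set $S$ independently, with probability $\min\{1,\kappa\tau_j\}$. Put $\hat\tau_j=\max\{\tau_j,1/\kappa\}$ for $j\in S$ and $\hat\tau_j=0$ otherwise, so that $\mathbb E\,\hat\tau_j=\tau_j$. Define

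$$\hat M=\sum_j\hat\tau_ju_ju_j',\qquad r=\sum_j(\hat\tau_j-\tau_j)u_j.$$

**4.1 Lemma:** With probability at least $1/3$,

$$\hat M\succ\tfrac12I,\qquad\max_j|u_j'r|\le\tfrac12,\qquad|S|\le4\kappa\Gamma d,\qquad\sum_j\hat\tau_js_j/\sigma_j\le4g. \tag{7}$$

*Proof:* We use the following case of the matrix Chernoff bound [16, Theorem 1.1]. If independent positive semidefinite matrices of order $d$ have norms at most $1/\kappa$ and expectations summing to $I$, then their sum has an eigenvalue at most $1/2$ with probability at most $d\exp(-\kappa/8)$. This applies to $\hat M$, once its deterministic terms are split into sufficiently small pieces.

For fixed $j$, the number $u_j'r$ is a sum of independent terms of mean zero, each at most $1/\kappa$ in absolute value. Its variance is at most

$$\kappa^{-1}\sum_i\tau_i(u_j'u_i)^2\le1/\kappa.$$

By Bernstein's inequality, $|u_j'r|>1/2$ has probability at most $2\exp(-3\kappa/28)$.

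The first two conditions therefore fail with total probability at most $3N2^{-\lambda}<1/6$. By Markov's inequality, each of the other two fails with probability at most $1/4$. ∎

We resample until (7) holds. We then define a vector $\hat x$ and an $N\times|S|$ matrix $H$ by

$$\hat x_j=\frac{\tau_j(1-u_j'r)+\hat\tau_j}{2\sigma_j},\qquad H_{ji}=\frac{\mu\sigma_j}{s_j}\,u_j'\hat M^{-1}u_i\quad(i\in S).$$

Up to row and column scalings, $H$ equals $B'\big(\sum_i\hat\tau_i\sigma_i^{-2}B_iB_i'\big)^{-1}B_S$. Since $|S|=\tilde O(d)$, the construction and the tests take an expected $\tilde O(T)$ operations.

The point $\hat x$ is feasible and has extra weight on the sampled columns. This weight will let us correct residuals using those columns alone. For any vector $\tilde x$ we use the *normalized coordinates* $\xi_j=\tilde x_js_j/\mu$, and we denote those of $\hat x$ by $\xi^0$.

**4.2 Lemma:**

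(a) $B\hat x=b$, $\ e'\xi^0\le G$, and $\xi_j^0\ge d/(4N)$ for all $j$.

(b) For all $j$ and $i$,
$$|H_{ji}|\le2,\qquad\sum_{l\in S}H_{jl}^2\le2\kappa,\qquad\sum_{l=1}^NH_{li}^2\le4N/d.$$

(c) For every $\zeta\in\mathbb R^S$, the vector with entries $s(\zeta)_j=s_j(1+(H\zeta)_j)$ belongs to $\bar c+\mathrm{Range}(B')$. Every $\tilde s\ge0$ in this affine space equals $s(\zeta)$ for some $\zeta$ with $\|\zeta\|_1\le2\hat x'(\tilde s+s)/\mu$.

(d) Let $\tilde x$ have normalized coordinates $\xi$, and let $\rho=H'(\xi-\xi^0)$. If $B\tilde x=b$, then $\rho=0$. In general, the vector $\Delta$ supported on $S$ with $\Delta_i=\hat\tau_i\rho_i/\sigma_i$ satisfies
$$B(\tilde x-\Delta)=b,\qquad|\Delta|\le2\|\rho\|_\infty\,\hat x.$$

*Proof:* We repeatedly use $B\tilde x=M^{1/2}\sum_j\tilde x_j\sigma_ju_j$.

(a) By (6),
$$2\sum_j\hat x_j\sigma_ju_j=\sum_j\tau_ju_j-r+\sum_j\hat\tau_ju_j=2\sum_j\tau_ju_j,$$
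so $B\hat x=b$. By (7), $\hat x's\le\frac34g+2g\le3g=G\mu$. Also by (7),

$$\hat x_j\sigma_j\ge\tau_j/4+\hat\tau_j/2. \tag{8}$$

Since $s\ge\mu\sigma$, we get $\xi_j^0\ge\hat x_j\sigma_j\ge d/(4N)$.

(b) We have $\mu\sigma_j/s_j\le1$ and $\|\hat M^{-1}\|\le2$, which bounds the entries. Moreover,

$$\sum_{l\in S}H_{jl}^2\le\kappa\sum_{l}\hat\tau_l(u_j'\hat M^{-1}u_l)^2=\kappa\,u_j'\hat M^{-1}u_j\le2\kappa,$$

$$\sum_lH_{li}^2\le\frac Nd\sum_l\tau_l(u_l'\hat M^{-1}u_i)^2=\frac Nd\|\hat M^{-1}u_i\|^2\le\frac{4N}d.$$

(c) The range of $B'$ consists of the vectors $(\mu\sigma_ju_j'y)_j$ with $y\in\mathbb R^d$, which gives the first assertion. If $\tilde s-s$ corresponds to $y$, take
$$\zeta_i=\hat\tau_iu_i'y=\frac{\hat\tau_i(\tilde s_i-s_i)}{\mu\sigma_i}.$$
Then $\hat M^{-1}\sum_i\zeta_iu_i=y$, so $s(\zeta)=\tilde s$. The norm bound follows from (8).

(d) Put $y=M^{-1/2}(B\tilde x-b)$. Then $\rho_i=u_i'\hat M^{-1}y$, and hence
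$$B\Delta=M^{1/2}\sum_i\hat\tau_iu_iu_i'\hat M^{-1}y=B\tilde x-b.$$
The bound on $\Delta$ again follows from (8). ∎

## 5. The internal algorithm

Fix a nonempty set $U$. Define $\beta=G/|U|$ and

$$f_j=\theta\xi_j^0+\frac{\theta\beta}{12D},\qquad h(\xi)=-\theta\beta\sum_{j\in U}\log(\xi_j+f_j).$$

We consider the convex-concave function

$$L(\xi,\zeta)=e'\xi+\zeta'H'(\xi-\xi^0)+h(\xi)$$

on the sets

$$X=\{\xi\ge0:\ e'\xi\le D\},\qquad Z=\{\zeta:\ \|\zeta\|_1\le D\}.$$

We seek $(\bar\xi,\bar\zeta)\in X\times Z$ with

$$L(\bar\xi,\zeta)-L(\xi,\bar\zeta)\le\theta G/60\qquad\text{for all }\xi\in X,\ \zeta\in Z. \tag{9}$$

We first show that such a point yields (5), and then how to find one.

### 5.1. Recovery of an interior pair

Let $\bar x$ have normalized coordinates $\bar\xi$, and let $\Delta$ be its correction from lemma 4.2(d). Set

$$\tilde x=\frac{\bar x-\Delta+2\theta\hat x}{1+2\theta},\qquad\tilde s=\frac{s(\bar\zeta)+2\theta s}{1+2\theta}. \tag{10}$$

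By lemma 4.2, this is always a pair.

**5.1.1 Lemma:** If (9) holds, the pair (10) is interior and satisfies (5).

*Proof:* Write
$$z=e+H\bar\zeta,\qquad\delta=\max\{0,-\min_jz_j\},\qquad\varrho=\|H'(\bar\xi-\xi^0)\|_\infty.$$
By (4) and lemma 4.2(a), $1+D/f_j\le10^7N\lambda^5\le2^\lambda$. Consequently any two values of $h$ on $X$ differ by at most $\theta\lambda G$.

*Positivity.* Since an interior pair exists, there is a nonnegative pair $(x^*,s^*)$ of gap zero. By (3), $x^{*\prime}s+\hat x's^*=\hat x's$. Lemma 4.2 therefore represents this pair by vectors $\xi^*$ and $\zeta^*$ with

$$e'\xi^*\le G,\qquad\|\zeta^*\|_1\le4G,\qquad H'\xi^*=H'\xi^0.$$

The vector $z^*=e+H\zeta^*$ is nonnegative and orthogonal to $\xi^*$. Hence

$$e'\bar\xi+\zeta^{*\prime}H'(\bar\xi-\xi^0)=e'\xi^*+\bar\xi'z^*\ge e'\xi^*.$$

Adding $\pm D/2$ to a suitable coordinate of $\zeta^*$ gives $\zeta\in Z$ with

$$L(\bar\xi,\zeta)\ge e'\xi^*+D\varrho/2+h(\bar\xi).$$

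If $\delta>0$, obtain $\xi$ by adding $D/2$ to $\xi^*$ in a coordinate where $z$ is smallest. Otherwise let $\xi=\xi^*$. In both cases $\xi\in X$ and

$$L(\xi,\bar\zeta)=e'\xi^*-D\delta/2+h(\xi).$$

Now (9) gives $D(\varrho+\delta)/2\le2\theta\lambda G$, that is, $\varrho+\delta\le\theta/4$.

Let $\tilde\xi$ be the normalized coordinates of $\tilde x$, and let $\tilde z_j=\tilde s_j/s_j$. By lemma 4.2(d),

$$\bar\xi+\theta\xi^0\le(1+2\theta)\tilde\xi\le\bar\xi+3\theta\xi^0,\qquad(1+2\theta)\tilde z=z+2\theta e>0. \tag{11}$$

Thus the pair is interior.

*The gap.* Taking $\xi=0$ and $\zeta=0$ in (9) gives

$$e'\bar\xi+\xi^{0\prime}z-e'\xi^0\le2\theta\lambda G. \tag{12}$$

By (3), (11) and (12),

$$\tilde x'\tilde s/\mu=e'\tilde\xi+\xi^{0\prime}\tilde z-e'\xi^0\le2\theta\lambda G+3\theta G\le4\theta\lambda G.$$

Since $G\mu=3g$ and $\theta\lambda=1/24$, the gap is at most $g/2$.

*The products.* From (12) and $z\ge-(\theta/4)e$ we get $e'\bar\xi\le2G$. Let

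$$U_0=\{j\in U:\ (\bar\xi_j+f_j)z_j<\theta\beta/2\}.$$

Obtain $\xi$ from $\bar\xi$ by adding $\bar\xi_j+f_j$ to each coordinate $j\in U_0$. Then $e'\xi\le4G+2\theta G\le D$, so $\xi\in X$. Taking $\zeta=\bar\zeta$ in (9),

$$\frac{\theta G}{60}\ge\sum_{j\in U_0}\big(\theta\beta\log2-(\bar\xi_j+f_j)z_j\big)\ge\frac{\theta\beta|U_0|}6.$$

Therefore $|U_0|\le|U|/10$.

For $j\in U\setminus U_0$ we have $0<z_j\le1+2D\le3D$. The definition of $f_j$ then gives

$$(\bar\xi_j+\theta\xi_j^0)z_j\ge\theta\beta/2-\theta\beta/4=\theta\beta/4.$$

By (11) and $(1+2\theta)^2\le2$,

$$\tilde x_j\tilde s_j\ge\frac{\mu\theta\beta}8=\frac g{64\lambda|U|}.\qquad∎$$

### 5.2. Solution of the game by sampling

The next lemma analyzes the multiplicative update of [5] using only second moments of the estimates.

**5.2.1 Lemma:** Consider at most $2N$ weights $Y_j$, initially equal to one, and let $\eta>0$. At step $t=1,\dots,Q$, let $p^t=Y/e'Y$, draw a random vector $\hat\psi^t$, and update

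$$Y_j:=Y_j\big(1+\eta\hat\psi_j^t+(\eta\hat\psi_j^t)^2\big).$$

Suppose that, conditionally on the past, $\hat\psi^t$ has mean $\psi^t$ and each of its coordinates has second moment at most $V$. Then, with probability at least $3/4$,

$$\max_j\ \frac1Q\sum_t\big(\psi_j^t-p^{t\prime}\psi^t\big)\le2\eta V+\frac{2\lambda}{\eta Q}.$$

*Proof:* For every real $y$, we have $1+y+y^2>0$ and $(1+y+y^2)^{-1}\le1-y+y^2$.

In conditional expectation, step $t$ therefore multiplies $e'Y$ by at most $\exp(\eta p^{t\prime}\psi^t+\eta^2V)$, and $1/Y_j$ by at most $\exp(-\eta\psi_j^t+\eta^2V)$. It follows that

$$e'Y\exp\Big(-\sum_t(\eta p^{t\prime}\psi^t+\eta^2V)\Big)\qquad\text{and}\qquad\frac1{Y_j}\exp\Big(\sum_t(\eta\psi_j^t-\eta^2V)\Big)$$

are nonnegative supermartingales. The first starts at a value at most $2N$, and the others start at one.

By Markov's inequality and a union bound, all of them end at values at most $16N$ with probability at least $3/4$. Multiply the first by the one with index $j$ and take logarithms. The result follows from $e'Y\ge Y_j$ and $\log(16N)\le\lambda$. ∎

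**5.2.2 Lemma:** Given $H$, a point satisfying (9) with probability at least $1/2$ can be computed in $\tilde O(Nd)$ operations.

*Proof:* We run two copies of the update simultaneously.

The first maintains a distribution $p$ on $\{0,1,\dots,N\}$ and plays $\xi_j=Dp_j$ for $j\ge1$. Its gains are

$$\psi_0=1,\qquad\psi_j=-(H\zeta)_j-\partial_jh(\xi)\quad(j\ge1).$$

These are the negative partial derivatives of $L$, with derivative zero for the index $0$, all increased by one.

The second maintains a distribution $q$ on $S\times\{+,-\}$ and plays $\zeta_i=D(q_{i,+}-q_{i,-})$. Its gains are $\pm(H'(\xi-\xi^0))_i$.

*Estimates.* The gain $\psi_0$ is used exactly. The other terms are estimated without bias as follows, the first two by the method of [3].

(i) For $H\zeta$, draw $(i,\pm)$ from $q$. Let $C_i=\sum_lH_{li}^2$ and draw $j$ with probability $H_{ji}^2/C_i$. Use the vector whose only nonzero entry is $\pm DC_i/H_{ji}$, in position $j$. Each coordinate has second moment at most $D^2\max_iC_i\le4D^2N/d$.

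(ii) For $H'\xi$, draw $j$ from $p$ and proceed in the same way with row $j$ of $H$. Each coordinate has second moment at most $2\kappa D^2$. Treat $H'\xi^0$ likewise, using the probabilities $\xi_j^0/D$ and assigning the remaining probability to the index $0$. In (i) and (ii), the index $0$ or a zero row or column gives the zero vector.

(iii) For $-\nabla h(\xi)$, draw $j$ uniformly from $U$ and place $\theta G/(\xi_j+f_j)$ in position $j$. Since $f_j$ exceeds both $\theta d/(4N)$ and $\theta\beta/(12D)$, each coordinate has second moment at most

$$\frac{\theta^2G^2}{|U|f_j^2}\le\frac{48GDN}d\le\frac{3D^2N}d.$$

Both copies thus satisfy the hypothesis of lemma 5.2.1 with $V=14\kappa D^2N/d=\tilde O(Nd)$.

*Accuracy.* Choose

$$\epsilon=\frac{\theta G}{120D},\qquad\eta=\frac\epsilon{4V},\qquad Q=\Big\lceil\frac{16V\lambda}{\epsilon^2}\Big\rceil.$$

Since $1/\epsilon=O(\lambda^2)$, we have $Q=\tilde O(Nd)$. With probability at least $1/2$, the left-hand side in lemma 5.2.1 is at most $\epsilon$ for both copies.

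Let $(\bar\xi,\bar\zeta)$ be the average of the points $(\xi^t,\zeta^t)$ played. The function $L$ is convex in $\xi$ and affine in $\zeta$. With gradients evaluated at $(\xi^t,\zeta^t)$, it follows that

$$L(\bar\xi,\zeta)-L(\xi,\bar\zeta)\le\frac1Q\sum_t\Big[(\nabla_\zeta L)'(\zeta-\zeta^t)+(\nabla_\xi L)'(\xi^t-\xi)\Big]\le2D\epsilon$$

for all $(\xi,\zeta)\in X\times Z$. This is (9).

*Work.* Tabulate the partial sums of $\xi^0$, and of the squared entries along each row and column of $H$. This takes $O(N|S|)=\tilde O(Nd)$ operations. Store the weights of each copy in a binary tree of partial sums. A step draws $O(1)$ indices and changes $O(1)$ weights, so it takes $O(\log N)$ operations.

To obtain the averages, keep the running sum of $1/e'Y$. Whenever $Y_j$ is about to change, and once at the end, add to its total the product of $Y_j$ and the increase of this running sum since its previous change. ∎

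**5.2.3 Algorithm** (internal algorithm): Run the procedure of lemma 5.2.2 and form the pair (10). Return this pair if it is interior and satisfies (5). Otherwise repeat with fresh random choices.

By lemmas 5.1.1 and 5.2.2, the expected number of attempts is at most two. Each takes $\tilde O(Nd)$ operations, and the returned pair is always correct.

## 6. Convergence of the algorithm

We study one master iteration first, and then the whole sequence.

### 6.1. Variation of the gap in a master iteration

**6.1.1 Theorem:** Given a centered triple with gap $g$, algorithm 3.1 returns a centered triple with gap at most $g/2$. Its expected number of operations is $\tilde O(T)$.

*Proof:* Consider pass $t$ of the loop. Since $x^{(t)\prime}\sigma^{(t)}\le6d$, at most one tenth of the indices in $U$ have $x_j^{(t)}\sigma_j^{(t)}>60d/|U|$. At most another tenth fail the product bound in (5). All other indices of $U$ satisfy

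$$s_j^{(t)}\ge\frac g{64\lambda|U|\,x_j^{(t)}}\ge\frac{g\,\sigma_j^{(t)}}{3840\lambda d}$$

and are removed. Each pass thus leaves at most one fifth of $U$, and $J\le\lambda$. The operation count follows from lemma 2.2(c) and sections 4 and 5, because $Nd=O(T)$.

The pair $(x^+,s^+)$ is interior. Its gap is the average of the $J$ gaps, by (3), and so is at most $g/2$. By lemma 2.2(a) and (b), $\sigma^+$ is a scale for $x^+$.

Finally, if $j$ was removed in pass $t$, then

$$s_j^+\ge\frac{s_j^{(t)}}J\ge\frac{g\,\sigma_j^+}{3840\lambda dJ^2}\ge\frac{g/2}{\Gamma d}\,\sigma_j^+.$$

Hence the new triple is centered. ∎

### 6.2. Proof of linear convergence

**6.2.1 Theorem:** Under the hypotheses of section 2, algorithm 3.2 generates positive feasible points for (P) with non-increasing costs, and

$$c'x^k-v\le Rw\,2^{-k/12}\qquad(k\ge1).$$

The initialization and each subsequent iteration take an expected $\tilde O(T)$ operations. For $0<\varepsilon\le w$, accuracy $\varepsilon$ is therefore reached within an expected

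$$\tilde O\Big(\min\big\{nm^{\omega-1},\ m(n+\mathrm{nnz}(A))+m^\omega\big\}\ \log\frac{2Rw}\varepsilon\Big)$$

operations.

*Proof:* Positivity, feasibility and monotonicity hold by construction. The operation counts follow from theorem 6.1.1 and lemma 2.4(a), with the setup of each stage charged to its first iteration.

A stage with parameter $\Omega$ starts with gap at most $w\Omega^2$ and halves it $3\log_2\Omega$ times. It ends with gap at most $w/\Omega$.

At iteration $k$, let $\Omega$ be the parameter of the last completed stage. The stage lengths double, and the next stage has $6\log_2\Omega$ iterations. Thus $k\le12\log_2\Omega$.

If $\Omega\ge R$, lemma 2.4(b) gives $c'x^k-v\le w/\Omega$. If $\Omega<R$, then $c'x^k-v\le w<Rw/\Omega$. In both cases the error is at most $Rw\,2^{-k/12}$. ∎

### The compact case

When the optimal set is compact, so is the set of feasible points of cost at most $c'x^0$. Let $\gamma$ be the maximum of $\sum_j\log x_j$ on that set. The constant of [9] is

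$$K=w\exp\Big(\frac1n\Big(\gamma-\sum_j\log x_j^0\Big)\Big).$$

For a compact feasible set, [9] maximizes over the whole feasible set, which can only increase $K$.

**6.2.2 Corollary:** If the optimal set is compact, then $c'x^k-v\le3K\,2^{-k/(12n)}$.

*Proof:* We claim that $R\le3n(K/w)^n$. This is clear if $R=1$, since $K\ge w$. Otherwise take an optimal $x^*$ and put $x=(1-1/n)x^0+x^*/n$. Then

$$(K/w)^n\ge\prod_j\frac{x_j}{x_j^0}\ge\Big(1-\frac1n\Big)^{n-1}\frac Rn\ge\frac R{3n}.$$

By theorem 6.2.1 and monotonicity,

$$c'x^k-v\le w\min\{1,R\,2^{-k/12}\}\le w\,(R\,2^{-k/12})^{1/n}.$$

The result follows because $(3n)^{1/n}\le3$. ∎

### Problems without an initial point

The usual artificial variable gives a statement directly comparable with Theorem 1.1 of [10].

**6.2.3 Corollary:** Consider $\min\{c'x:\ Ax=b,\ x\ge0\}$, with $A$ of size $m\times n$ and full row rank. Suppose that all entries of $A,b,c$ are at most $W\ge1$ in absolute value, and that some optimal solution is at most $R_0e$ for a known $R_0\ge1$. For $0<\varepsilon\le1$, a point $x\ge0$ with

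$$c'x\le v+\varepsilon,\qquad\|Ax-b\|_1\le\varepsilon$$

can be found in an expected $\tilde O\big(T\log(2R_0W/\varepsilon)\big)$ operations.

*Proof:* Put $F=(n+1)R_0W$ and $\Lambda=3mF^2/\varepsilon$. Minimize $c'x+\Lambda t$ subject to

$$Ax+t(b-Ae)=b,\qquad e'x+y=(n+1)R_0,\qquad x,t,y\ge0.$$

This problem has a positive feasible point with $x=e$ and $t=1$. Its optimal value lies between $-F$ and $v$.

On its feasible set, $|c'x|\le F$. Any point of cost at most $v+\varepsilon$ therefore has $\Lambda t\le3F$. It follows that $t\le1$ and $\|Ax-b\|_1\le tmF\le\varepsilon$.

One further variable, fixed at one, puts the problem in format (P), with $R\le(n+1)R_0$ and $w\le\Lambda+2F$. Apply theorem 6.2.1, using these known bounds to fix the number of iterations. ∎

## 7. Conclusions

In exact real arithmetic, a two-level scheme of the kind proposed in [9] can gain a fixed number of digits for the expected cost of one projection, up to logarithmic factors. This holds for every ratio of variables to equations. Three features account for the result:

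(i) Centrality is measured by scales that decrease as primal points are added. An index therefore needs to be well centered in only one of the pairs being averaged.

(ii) A feasible point with extra weight on $\tilde O(m)$ sampled columns reduces the internal problem to a game of size $n\times\tilde O(m)$. It also allows exact correction of the residuals.

(iii) The rows and columns of the game matrix have small Euclidean norms, so $\tilde O(nm)$ sampled entries give the required accuracy.

The constants are large, and we make no claim about practical speed or bit complexity. For dense matrices we have not reached $\tilde O(nm+m^\omega)$ operations per digit. The main obstacle is the explicit computation of $H$.
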